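# Policy Iteration for Multiple Stopping with Many Rights: Dubins' Splitting and the Rate of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what a fixed number $m$ of steps of the Bender–Schoenmakers policy iteration achieves when the horizon and the number $L$ of exercise rights are large. The cash-flow is i.i.d. and integrable, its law satisfies a smoothness condition, the refracting period is one, and the iteration starts from immediate exercise. Up to an error $O(\sqrt L)$, the $m$th approximation is the linear interpolation of the limiting optimal value at $2^m+1$ nodes, which come from Dubins' binary splitting of the law. As the horizon tends to infinity, the relative loss, aggregated over all $L$, tends to a limit between $c4^{-m}$ and $4^{-m}$, where only $c>0$ depends on the law. In contrast, a deterministic periodic cash-flow can require $L-1$ steps.

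*Keywords:* multiple stopping, policy improvement, swing options, fluid limit

*AMS subject classification:* 60G40, 62L15, 90C40

## 1 Introduction

A swing option may carry hundreds of exercise rights, so that their number $L$ is comparable to the time horizon $k$. Bender and Schoenmakers (2006), building on Kolodko and Schoenmakers (2006), proposed a policy iteration for multiple stopping in which each step adds one level of nested conditional expectations, however large $L$ is. The approximations increase and are exact after $k$ steps. Only the first few steps can be simulated, however. This raises a question on which the termination result is silent: *what does the $m$th step compute when $m$ is fixed and the rights are many?*

Related work falls into three groups. The first concerns policy iteration in general, which is a form of Newton's method (Puterman and Brumelle, 1979). The bound of Ye (2011) on the number of steps grows with the number of states and the effective horizon. Linear growth in the grid size does occur for the American put (Reisinger and Witte, 2012). Fast convergence is known under nondegenerate diffusion, see Kerimkulov et al. (2020) and Gomes et al. (2026). Many rights, by contrast, lead to a first-order Hamilton–Jacobi equation. For monotone schemes with mesh size $h$ for such equations, Tang et al. (2023) bound the squared error by $C2^{-m}e^{C/h}$. With $h=1/k$, a bound of this form says nothing until $m$ is of order $k$.

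The second group designs other algorithms whose depth hardly depends on the horizon. Chen and Goldberg (2018) and AmaniHamedani et al. (2026) treat one right, and the gradient method of Cetin et al. (2025) covers many rights. These results allow arbitrary dependence and are in this respect much more general than ours. They use a number of steps polynomial in the inverse accuracy and do not apply to the iteration studied here.

The third group treats i.i.d. cash-flows. The optimal rule is due to Derman et al. (1972) and its asymptotics to Albright and Derman (1972). Arlotto and Gurvich (2019) study regret, and Mastin and Jaillet (2015) give an average-case analysis of rollout for knapsack problems. We know of no description of the successive policy iterates.

This paper has two aims. The first is to give such a description for i.i.d. cash-flows with a smooth law and unit refracting period, starting from immediate exercise. If $L/k\to x$, the optimal gain per date tends to a concave function $R(x)$. We show that the gain per date of the $m$th iterate tends to a polygon $R_m$ inscribed in $R$. Each step adds to every edge the point where the tangent is parallel to it. This is the chord rule of Archimedes (see Rote, 1992). In terms of the cash-flow it is the splitting at conditional means which Dubins (1968) used for the Skorokhod embedding. In the limit $k\to\infty$ we obtain the sharp rate $4^{-m}$ for the aggregated loss. The second aim is to show that no such result holds for general cash-flows: we compute all iterates for a periodic one and find that $L-1$ steps are needed.

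The mechanism is simple. While the ratio of rights to dates lies between two nodes, the improved strategy uses the slope of the edge as its threshold. The ratio then drifts away from the new node and is captured by an old one, where the strategy is already efficient. The difficulty is that thresholds are *differences* of values, so that an expansion of one iterate with error $O(\sqrt k)$ says nothing about the next. We therefore propagate bounds on differences of all orders through layers of width $\sqrt k$ around the nodes.

Section 2 recalls the algorithm. The main results are stated in Section 3.1. Sections 3.2–3.5 analyse a single improvement step, and Section 3.6 completes the proofs. Section 4 treats the periodic cash-flow.

## 2 On the Multiple Stopping Iteration

Let $Z(0),\dots,Z(k)$ be a nonnegative integrable cash-flow with natural filtration $(\mathcal F_i)$, extended by zero after time $k$. It may be exercised $L$ times, at dates at least $\delta$ apart. We write $Y_L^*(i)$ for the optimal conditional expected gain from time $i$ on.

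Under the $m$th strategy, a holder of $l$ rights who is free to act from time $i$ exercises at $j=\sigma_l^{(m)}(i)$ and continues with $\sigma^{(m)}_{l-1}(j+\delta)$. The conditional expected gain is $Y_l^{(m)}(i)$, with $Y_0^{(m)}=0$. We always use the canonical start $\sigma_l^{(0)}(i)=i$. The iteration is

$$\sigma_l^{(m+1)}(i)=\inf\Big\{j\ge i:\ Z(j)+E^{\mathcal F_j}Y^{(m)}_{l-1}(j+\delta)\ge\max_{j<p\le k}E^{\mathcal F_j}Y_l^{(m)}(p)\Big\}.\tag{1}$$

We need two facts from Bender and Schoenmakers (2006), Theorems 3.11 and 3.2.

1. $Y_l^{(m+1)}(i)\ge E^{\mathcal F_i}Y_l^{(m)}(p)$ for $i\le p\le k$.
2. $Y_l^{(m)}(i)=Y_l^*(i)$ for $m\ge k-i$.

Except in Remark 3.2, we take $\delta=1$.

Suppose now that the $Z(i)$ are independent copies of a variable $Z$ with mean $\mu$ and distribution function $F$. Put

$$G(z)=P(Z\ge z),\qquad R(x)=\int_0^xF^{-1}(1-u)\,du,\quad 0\le x\le1.$$

The function $R$ is continuous, concave and nondecreasing, and $R(G(z))=E[Z;Z\ge z]$.

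Let $V_m(n,l)=EY_l^{(m)}(k+1-n)$ be the value with $n$ dates and $l$ rights left. By induction on $m$, each strategy compares the current cash-flow with a deterministic threshold, $V_m$ does not depend on $k$, and $V_m(n,l)=n\mu$ for $l\ge n$. It thus suffices to consider arrays indexed by $0\le l\le n$, and $V_0(n,l)=l\mu$.

By (1), the step from $V=V_m$ to $W=V_{m+1}$ is as follows. For $1\le l\le n$ put

$$\theta(n,l)=\max_{l\le t\le n}V(t,l)-V(n,l-1),\qquad q=G(\theta).\tag{2}$$

Then $W(n,0)=0$, $W(n,n)=n\mu$, and, with $q=q(n,l)$,

$$W(n+1,l)=(1-q)W(n,l)+qW(n,l-1)+R(q).\tag{3}$$

In particular $0\le W(n,l)\le n\mu$. We call $W$ the *one-step improvement* of $V$, and write $\theta_m$ for the thresholds built from $V_m$.

## 3 Independent Cash-Flows

### 3.1 The Limit of the Iterates

Our assumption is the following.

**(A)** The cash-flow is i.i.d. with $\mu<\infty$. There is an interval $I=(z_-,z_+)\subset(0,\infty)$ such that $P(z_-\le Z<z_+)=1$ and the law of $Z$ has a positive $C^\infty$ density on $I$. If $z_+<\infty$, the density is bounded and there is no atom at $z_-$.

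Examples are the uniform law, the exponential law, and the payoff of a call on a lognormal price.

Put $\bar p=P(Z>z_-)$. On $(0,\bar p)$ the function $R$ is smooth with $R''<0$, and $R'(G(z))=z$ for $z\in I$. Hence the chord slope

$$s(x,x')=\frac{R(x')-R(x)}{x'-x},\qquad s(x,x)=R'(x),$$

is smooth on $(0,\bar p)^2$, with negative partial derivatives.

By a *partition* we mean a set $\Pi=\{0=p_0<\dots<p_r=1\}$ with $p_{r-1}<\bar p$. We put

$$s_j=s(p_{j-1},p_j)\in I,\qquad \pi_j=G(s_j)\in(p_{j-1},p_j\wedge\bar p),\qquad \Pi'=\Pi\cup\{\pi_1,\dots,\pi_r\}.$$

Let $\Pi_0=\{0,1\}$ and $\Pi_{m+1}=\Pi_m'$, and let $R_m$ be the linear interpolation of $R$ at the nodes of $\Pi_m$. The slopes of $R_m$ are the values of Dubins' martingale at time $m$: split the range of $Z$ at its mean, split each part at its conditional mean, and so on.

**Theorem 3.1.** *Suppose (A), $\delta=1$ and the canonical start. For every $m$ there is a constant $C_m$, depending only on $m$ and the law of $Z$, such that for all $k$ and $1\le L\le k+1$,*

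$$\Big|EY_L^{(m)}(0)-(k+1)R_m\Big(\frac L{k+1}\Big)\Big|\le C_m\sqrt L .$$

*Moreover, $\theta_m(n,l)\to R_m'(x)$ if $n\to\infty$ and $l/n\to x\in(0,1)\setminus\Pi_m$.*

**Theorem 3.2.** *Under the same assumptions the following hold.*

*(i) There is $c>0$, depending only on the law of $Z$, such that for every $m$,*

$$c\,4^{-m}\le\lim_{k\to\infty}\left(1-\frac{\sum_{L=1}^{k+1}EY_L^{(m)}(0)}{\sum_{L=1}^{k+1}EY_L^*(0)}\right)\le4^{-m}.$$

*(ii) If $m$ is fixed, $k\to\infty$ and $L/k\to x\in(0,1)$, then*

$$\frac{EY_L^{(m)}(0)}{EY_L^*(0)}\to\frac{R_m(x)}{R(x)}\ge1-\frac{2^{-m}}x .$$

*(iii) As $m\to\infty$, $\ \sup_{k,L}\big(EY^*_L(0)-EY_L^{(m)}(0)\big)/(k+1)\to0$.*

We do not control the growth of $C_m$. The rates in (i) and (ii) therefore refer to the limit $k\to\infty$, and no rate is claimed in (iii).

**Example 3.3.** (i) For the uniform law on $(0,1)$ we have $R(x)=x-x^2/2$, and $\Pi_m$ consists of the multiples of $2^{-m}$. The limit in Theorem 3.2(i) is exactly $4^{-m-1}$.

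(ii) For the standard exponential law, $R(x)=x(1-\ln x)$ and the smallest positive node of $\Pi_m$ is $e^{-m}$. For $x\le e^{-m}$ the limit in Theorem 3.2(ii) is $(m+1)/(1-\ln x)$. So a number of steps of order $\log(1/x)$ can be necessary.

*Remark 3.1.* Howard's algorithm keeps only the term $t=n$ of the maximum in (2). Theorem 3.1 holds for it as well: put $\Gamma=\gamma_l=0$ in the proof of Lemma 3.7.

*Remark 3.2.* Let $\delta\ge2$ and suppose in addition that $Z\ge(1-1/\delta)\mu$. Then for $k\ge\delta(L-1)$ we have $EY_L^{(m)}(0)=V_m(k+1-(\delta-1)(L-1),L)$, so Theorem 3.1 applies with a shortened horizon.

To see this, put $n=\nu-(\delta-1)(l-1)$ when $\nu$ dates and $l$ rights remain. Waiting and exercising both lower $n$ by one. The function $h(\nu)=(\nu+\delta-1)\mu/\delta$ is nonnegative for $\nu\ge1-\delta$ and solves $h(\nu)=E\max\{Z+h(\nu-\delta),h(\nu-1)\}$. It therefore bounds the expected gain from $\nu$ dates. Hence states with $n<l$ are worth at most $l\mu-\mu/\delta\le Z+(l-1)\mu$. By induction on $m$, the holder always exercises when $n=l$, and these states are worth $l\mu$. States with $n<l$ thus play no further role, and (2)–(3) hold.

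### 3.2 Regular Arrays

Let $J\subset[0,1]$ be relatively open. An estimate holds *over $J$* if, for each compact $J'\subset J$, it holds uniformly for $l/n\in J'$ and large $n$. A quantity is *negligible* if it is $O(n^{-N})$ for every $N$. A *translate* of an array $f$ is $f(\cdot+n_0,\cdot+l_0)$ with fixed $n_0,l_0$.

Put $\nabla f(n,l)=f(n,l)-f(n,l-1)$ and $f^+(n,l)=f(n+1,l)$. Relative to a node $p\in(0,1)$ define

$$Mf=f-p\nabla f,\qquad Df=f^+-Mf,$$

$$\xi=l-pn,\qquad d=\sqrt n+|\xi|,\qquad\omega=nd^{-2}+n^{1/4}d^{-3/4}.$$

Thus $D$ is a difference along the ray $l=pn$. We have $\sqrt n\le d\le 2n$ and

$$\tfrac12n^{-1/2}\le\omega\le2,\qquad\sum_{l=0}^n\omega=O(\sqrt n),\qquad\omega\le K^{-2}+n^{-1/8}\ \text{ if }|\xi|\ge K\sqrt n.\tag{4}$$

The product rules are

$$\nabla^i(fg)(n,l)=\sum_{j=0}^i\binom ij\nabla^jf(n,l-i+j)\,\nabla^{i-j}g(n,l),\tag{5}$$

$$D(fg)=f^+Dg+(Df)(Mg)-p(1-p)\nabla f\,\nabla g.\tag{6}$$

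Consequently $D^\alpha\nabla^\beta(fg)$ is a linear combination of products of translates of $D^{\alpha_1}\nabla^{\beta_1}f$ and $D^{\alpha_2}\nabla^{\beta_2}g$, where

$$\alpha_1+\alpha_2=\alpha-j,\qquad\beta_1+\beta_2=\beta+2j,\qquad\beta_1,\beta_2\ge j\ge0.\tag{7}$$

Let $\mathcal S_p(J)$ be the class of arrays $f$ which, over $J$, are bounded and satisfy

$$D^\alpha\nabla^\beta f=O(n^{-\alpha}d^{-\beta}\omega)\qquad\text{whenever }\alpha+\beta\ge1 .$$

**Lemma 3.4.** *Let $f\in\mathcal S_p(J)$.*

*(i) If $\Phi$ is smooth on an open interval and, over $J$, $f$ stays in a compact part of that interval, then $\Phi(f)\in\mathcal S_p(J)$.*

*(ii) Over $J\setminus\{p\}$, every mixed difference of $f$ in $n$ and $l$ of order $i\ge1$ is $O(n^{-1/2-i})$.*

*Proof.* (i) Taylor's formula gives $\nabla\Phi(f)=\Phi_0\nabla f$ and $D\Phi(f)=\Phi_1Df+\Phi_2(\nabla f)^2$, where the $\Phi_i$ are smooth functions of translates of $f$. The analogous formulas hold for functions of several arrays. By induction, $D^\alpha\nabla^\beta\Phi(f)$ is a sum of bounded multiples of nonempty products of differences of translates of $f$. Each product contains in total $\alpha-j$ operators $D$ and $\beta+2j$ operators $\nabla$, for some $j\geq0$. Now use $d^{-2}\le1/n$ and $\omega\le2$.

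(ii) Away from $p$ we have $d\asymp n$ and $\omega\asymp n^{-1/2}$, and $f^+-f=Df-p\nabla f$. □

**Definition 3.5.** An array $V$ is *$\Pi$-regular* if, with $a=\nabla V$, the following hold.

- **(R1)** $a=s_j+O(n^{-1/2})$ over $(p_{j-1},p_j)$, for $1\le j\le r$.
- **(R2)** For $1\le j<r$ we have $a\in\mathcal S_{p_j}((p_{j-1},p_{j+1}))$. For each $K$ there is $c>0$ with $\nabla a\le-cn^{-1/2}$ for $|l-p_jn|\le K\sqrt n$ and large $n$.
- **(R3)** $a-s_r$ is negligible over $(p_{r-1},1]$. There are numbers $v_l$ such that $V(n,l)-v_l$ is negligible over $[0,p_1)$ and $v_l-v_{l-1}=s_1+O(l^{-N})$ for every $N$. If $z_+=\infty$, then $v_l-v_{l-1}\ge\mu$.
- **(R4)** The negative part of $V^+-V$ is negligible over $[0,1]$.

Clearly $V_0$ is $\Pi_0$-regular. The core of the paper is the following result.

**Theorem 3.6.** *Under (A), the one-step improvement of a $\Pi$-regular array is $\Pi'$-regular.*

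We first record a consequence of (R1) and (R2) alone. Take $\xi,d,\omega$ relative to $p_j$. Then, over $(p_{j-1},p_{j+1})$,

$$a=\begin{cases}s_j+O(\omega),&\xi\le0,\\ s_{j+1}+O(\omega),&\xi\ge0,\end{cases}\qquad\quad s_{j+1}-o(1)\le a\le s_j+o(1).\tag{8}$$

For the first claim, sum $\nabla a=O(\omega/d)$ outwards to a ray on which (R1) applies. The second follows from the first and (4), because $a(n,\cdot)$ is eventually monotone on $|\xi|\le K\sqrt n$ for every $K$.

Until the end of Section 3.5, $V$ is $\Pi$-regular, $q$ and $W$ are given by (2)–(3), and $b=\nabla W$.

**Lemma 3.7.** *(i) Over $(p_{j-1},p_j)$, all mixed differences of order $i\ge0$ of $q-\pi_j$ and of $R(q)-R(\pi_j)$ are $O(n^{-1/2-i})$.*

*(ii) Let $1\le j<r$. Over $(p_{j-1},p_{j+1})$, the array $q$ belongs to $\mathcal S_{p_j}$ and stays in a compact part of $(0,\bar p)$. It equals $\pi_j+O(\omega)$ for $\xi\le0$ and $\pi_{j+1}+O(\omega)$ for $\xi\ge0$. For each $K$ there is $c>0$ with $\nabla q\ge cn^{-1/2}$ for $|\xi|\le K\sqrt n$ and large $n$.*

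*(iii) $q-\pi_r$ is negligible over $(p_{r-1},1]$. There are numbers $q_l=\pi_1+O(l^{-N})$, for every $N$, such that $q-q_l$ and $R(q)-R(q_l)$ are negligible over $[0,p_1)$. If $z_+=\infty$, all $q_l$ are positive.*

*Proof.* Write $\theta=a+\Gamma$, where $\Gamma(n,l)=\max_{l\le t\le n}V(t,l)-V(n,l)$. Summing (R4) over the times $t\ge l$ gives $0\le\Gamma=O(l^{-N})$, uniformly in $n$. Thus $\Gamma$ is negligible over $(0,1]$. Since $G$ is smooth on $I$ with $G'<0$, assertions (i), (ii) and the first part of (iii) follow from (R1)–(R3), (8) and Lemma 3.4.

Next put $\gamma_l=\sup_{t\ge l}V(t,l)-v_l=\lim_n\Gamma(n,l)$ and $\theta^{\infty}_l=v_l-v_{l-1}+\gamma_l$. Then $\theta_l^\infty=s_1+O(l^{-N})$. Over $[0,p_1)$, the quantity $\sup_{t\ge n}|V(t,l)-v_l|$ is negligible, and hence so is $\theta(n,l)-\theta_l^\infty$.

The functions $G$ and $R\circ G$ are Lipschitz near the closure of $\{\theta^\infty_l\}$. Indeed, they are globally Lipschitz if $z_+<\infty$, and otherwise $\theta_l^\infty\ge\mu>z_-$. Take $q_l=G(\theta_l^\infty)$. □

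We shall use operators of the form

$$\mathcal Lu=Du+(\hat q-p)\nabla u+\kappa u,\tag{9}$$

where $\hat q$ is a translate of $q$ and $\kappa$ is a positive multiple of a translate of $\nabla q$. Equivalently,

$$u(n+1,l)=(1-\hat q-\kappa)u(n,l)+\hat q\,u(n,l-1)+\mathcal Lu(n,l).$$

Over $(0,1)$ both coefficients are nonnegative. Induction on $n$ therefore gives a *comparison principle* for regions in which $l/n$ stays away from $0$ and $1$. Suppose that for large $n$ we have $h>0$ and $|\mathcal Lu|\le C\mathcal Lh$ in the region, and $u=O(h)$ within bounded distance of its sides. Then $u=O(h)$ in the region.

### 3.3 The One-Step Improvement near an Old Node

Let $p$ be an interior node of $\Pi$, let $\pi_-<p<\pi_+$ be its neighbours in $\Pi'$, and put $J=(\pi_-,\pi_+)$. The next lemma expresses that the ray $l=pn$ attracts the improved strategy.

**Lemma 3.8.** *Let $\mathcal L$ be as in (9) and $\nu>0$. If $u=O(n)$ and $\mathcal Lu=O(n^{-\nu-1/2}\omega)$ over $J$, then $u=O(n^{-\nu})$ over $J$.*

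*Proof.* Let $x_\pm=\pi_\pm\mp\eta$, with $\eta>0$ so small that $x_-+2\eta<p<x_+-2\eta$. We work in the wedge $x_-\le l/n\le x_+$, with $n$ large. Put $y=|\xi|/\sqrt n$. By Lemma 3.7(ii) and (4), there is $K\ge1$ such that

$$\operatorname{sgn}(\xi)(\hat q-p)\ge|\xi|/n+\eta/2\qquad\text{for }y\ge K.$$

Regard $n,l$ as real variables and let $X=\partial_n+\hat q\,\partial_l$, with $\hat q$ frozen at the point considered. For $y\ge K$ we get $Xy\ge\eta/(2\sqrt n)$ and $X(|\xi|/n)\ge\eta/(2n)$.

Choose a smooth nondecreasing $\chi$ which is $0$ on $[0,K]$ and $1$ on $[2K,\infty)$. Set

$$\lambda=\chi(y)\Big(1-\frac1y+\Big(\frac{|\xi|}n\Big)^{1/4}\Big)\in[0,2].$$

Then $X\lambda\ge0$ everywhere, and $X\lambda\ge\frac\eta8n^{-1/2}\omega$ for $y\ge2K$. The first derivatives of $\lambda$ are $O(n^{-1/2}\omega)$ and the second derivatives are $O(\omega/n)$. For $h=n^{-\nu}e^{A\lambda}$, Taylor's formula yields

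$$\mathcal Lh/h=AX\lambda+\kappa-\nu/n+O_A(\omega/n).$$

For $y\ge2K$ we have $|\kappa|+\nu/n=O(n^{-1/2}\omega)$, so the first term dominates once $A$ is fixed large enough. For $y\le2K$ we have $\kappa\ge cn^{-1/2}$. Hence $\mathcal Lh\ge c'n^{-\nu-1/2}\omega$ in the whole wedge.

To handle the sides, let $e_\pm=\exp\{\epsilon(\eta n\pm(l-x_\pm n))\}$. Then

$$\mathcal Le_\pm/e_\pm=\epsilon\big(\eta\pm(\hat q-x_\pm)\big)+O(\epsilon^2)+O(n^{-1/2}).$$

For a small fixed $\epsilon$, this is positive where $|l/n-x_\pm|\le2\eta$. In the rest of the wedge, $e_\pm$ and $\mathcal Le_\pm$ are exponentially small. Along the sides, $e_++e_-$ is exponentially large.

The comparison principle gives $u=O(h+e_++e_-)$. This is $O(n^{-\nu})$ for $x_-+2\eta\le l/n\le x_+-2\eta$, and $\eta$ was arbitrarily small. □

**Proposition 3.9.** *Over $J$ we have $b=s(p,q)+O(n^{-1/2})$. Moreover, $W$ satisfies (R1) on the two cells of $\Pi'$ adjacent to $p$, and (R2) at $p$.*

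*Proof.* Put $g=q-p$, $\phi=s(p,q)$ and $\psi=b-\phi$. By Lemma 3.4, $\phi\in\mathcal S_p(J)$. As $R(q)=R(p)+g\phi$, equation (3) reads $DW=R(p)-g\psi$. Applying $\nabla$ gives

$$\nabla(g\psi)=-Db=-D\psi-D\phi.\tag{10}$$

We first show that, over $J$,

$$D^\alpha\nabla^\beta\psi=O(n^{-1/2-\alpha-\beta/2}),\qquad\alpha,\beta\ge0.\tag{11}$$

We use lexicographic induction on $(\alpha,\beta)$. Apply $D^\alpha\nabla^\beta$ to (10) and let $u=D^\alpha\nabla^\beta\psi$, which is $O(n)$. By (5) and (6), the terms containing $Du$, $\nabla u$ and $u$ form $\mathcal Lu$, with

$$\hat q=q(n+\alpha,l-\beta-1),\qquad\kappa=(\beta+1)\nabla q(n+\alpha,l-\beta).$$

Every other term arising from $g\psi$ is a product of translates of $D^{\alpha_1}\nabla^{\beta_1}q$ and $D^{\alpha_2}\nabla^{\beta_2}\psi$. Here $\alpha_1+\beta_1\ge1$, the pair $(\alpha_2,\beta_2)$ precedes $(\alpha,\beta)$, and $2(\alpha_1+\alpha_2)+\beta_1+\beta_2=2\alpha+\beta+1$. Such a term is $O(n^{-1-\alpha-\beta/2}\omega)$, and so is $D^{\alpha+1}\nabla^\beta\phi$. Lemma 3.8 gives (11).

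In particular $b=\phi+O(n^{-1/2})$, which yields (R1) by Lemma 3.7(i). Also $\nabla b=\nabla\phi+O(1/n)$. Since $s(p,\cdot)$ has a negative derivative, Lemma 3.7(ii) yields the inequality in (R2).

It remains to prove $b\in\mathcal S_p(J)$. Write $f=O^*(w)$ if $D^\alpha\nabla^\beta f=O(n^{-\alpha-\beta/2}w)$ for all $\alpha,\beta\ge0$. By (7), such bounds can be multiplied. We show by induction on $i\geq0$ that

$$\nabla^i\psi=O^*(d^{-i}\omega).$$

By (4) and (11), this holds for $i=0$, and for all $i$ in any region $|\xi|\le2K\sqrt n$. Choose $K$ such that $g$ is bounded away from zero for $|\xi|\ge K\sqrt n$. As in Lemma 3.4, $\nabla^j(1/g)=O^*(d^{-j})$ for $|\xi|\ge2K\sqrt n$.

We have $g\psi=O^*(\omega)$. For $1\le j\le i$, (10) and the induction hypothesis give

$$\nabla^j(g\psi)=-D\nabla^{j-1}(\phi+\psi)=O^*(n^{-1}d^{1-j}\omega)=O^*(d^{-j}\omega).$$

Applying (5) to $\psi=(g\psi)\cdot(1/g)$ completes the induction. Hence $\psi$, and with it $b$, belongs to $\mathcal S_p(J)$. □

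### 3.4 The One-Step Improvement in the Outer Cells

**Lemma 3.10.** *$W$ satisfies (R3) for $\Pi'$.*

*Proof.* Consider the chain $(t,l_t)$, started at $(n,l)$, which moves from $(t+1,l')$ to $(t,l'-1)$ with probability $q(t,l')$ and to $(t,l')$ otherwise. Call $U^+-U+q\nabla U$ the *defect* of an array $U$. Then $U(n,l)$ equals the expected value of $U$ at a stopping point plus the expected sum of the defects on the way. Our arrays are $O(n)$, so events of exponentially small probability can be ignored.

Let $U=W-n\mu+(n-l)s(\pi_r,1)$. It vanishes for $l=n$. Its defect is $R(q)-\mu+(1-q)s(\pi_r,1)$, which is negligible over $(p_{r-1},1]$.

Let $l\ge xn$, where $x>x'>\pi_r$, and put $c=(x-x')/2$. While $t$ is large and $l_t\ge x't$, the chain steps down with probability at most $x'$. By Hoeffding's inequality, outside an event of exponentially small probability, $l_t\ge x't+cn$ until the chain meets the diagonal. It does so at a time $t\ge cn$. Hence $U$ is negligible over $(\pi_r,1]$, and so is $b-s(\pi_r,1)$.

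For the other end, put $w_0=0$ and $w_l=w_{l-1}+s(0,q_l)$ if $q_l>0$. On the finitely many levels with $q_l=0$, the increment $W^+-W=R(q)-qb$ is negligible, and we put $w_l=\lim_nW(n,l)$. Then $U=W-w_l$ is negligible on these levels and on level $0$, where we stop the chain. On all other levels its defect $R(q)-q\,s(0,q_l)$ is negligible over $[0,p_1)$.

Let $l\le xn$, where $x<x'<\pi_1$, and put $c=(x'-x)/2$. Choose $l^*$ with $q_l>(x'+\pi_1)/2$ for $l>l^*$. As before, up to exponentially small probability, $l_t\le x't-cn$ until the chain enters $\{l\le l^*\}$, which happens at a time $t\ge cn$. Up to a further exponentially small probability, it is stopped within the next $cn/2$ steps. Hence $U$ is negligible over $[0,\pi_1)$.

Finally, $s(0,q_l)=s(0,\pi_1)+O(l^{-N})$, and $s(0,q_l)\ge\mu$ by concavity. □

This also gives (R1) on the two outer cells. Together with Proposition 3.9 and Lemma 3.4(ii), we obtain over every cell $(x,x')$ of $\Pi'$

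$$b=s(x,x')+O(n^{-1/2}),\qquad\nabla^ib=O(n^{-1/2-i}),\quad i\ge1.\tag{12}$$

### 3.5 The One-Step Improvement near a New Node

Let $\pi\in\Pi'\setminus\Pi$ have the neighbours $p_-<\pi<p_+$. We now take $M,D,\xi,d,\omega$ relative to $\pi$. Put

$$g=q-\pi,\qquad\rho=R(q)-R(\pi),\qquad\Delta=s(p_-,\pi)-s(\pi,p_+)>0.$$

Lemma 3.7(i) bounds all differences of $g$ and $\rho$, and (3) gives

$$Db=\nabla(\rho-gb).\tag{13}$$

Fix $\eta>0$ with $[\pi-2\eta,\pi+2\eta]\subset(p_-,p_+)$. In this subsection "the wedge" means $|\xi|\le\eta n$. Near its sides and outside it, (12) applies.

**Proposition 3.11.** *$W$ satisfies (R2) at $\pi$.*

*Proof. Step 1: $b$ is bounded.* By (13),

$$b(n+1,l)=(1-q(n,l))b(n,l)+q(n,l-1)b(n,l-1)+\nabla\rho(n,l).$$

So the maximum $B(n)$ of $|b(n,\cdot)|$ in the wedge satisfies

$$B(n+1)\le\max\{C,\ (1+Cn^{-3/2})B(n)+Cn^{-3/2}\},$$

and is therefore bounded.

*Step 2: $\nabla^ib=O(n^{-i/2})$.* The operator $M^t$ is convolution with a binomial law. By unimodality, $\nabla M^t$ has norm $O((1+t)^{-1/2})$ on $\ell^\infty$. Splitting $M^t$ into $i$ factors gives the norm $O((1+t)^{-i/2})$ for $\nabla^iM^t$.

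Let $n'=n-\lfloor\epsilon n\rfloor$ with $0<\epsilon<\eta/2$. By (13),

$$\nabla^ib(n,\cdot)=\nabla^iM^{n-n'}b(n',\cdot)+\sum_{t=n'}^{n-1}\nabla M^{n-1-t}\,\nabla^i(\rho-gb)(t,\cdot).$$

For a point of the wedge, this only involves points with $|\xi|\le2\eta t$. Put $B_i(t)=t^{i/2}\max_{|\xi|\le2\eta t}|\nabla^ib(t,\cdot)|$. If the claim holds for orders below $i\geq1$, then

$$|\nabla^i(\rho-gb)|\le Ct^{-(i+1)/2}B_i(t)+Ct^{-1-i/2}.$$

Using (12) outside the wedge, we get

$$B_i(n)\le C_\epsilon+C\sqrt\epsilon\max_{n'\le t<n}B_i(t),$$

with $C$ independent of $\epsilon$. If $C\sqrt\epsilon\le1/2$, induction on $n$ shows that $B_i$ is bounded.

*Step 3: $\nabla^ib=O(d^{-i}\omega)$ for $i\ge1$.* We use induction on $i$. Let $u=\nabla^ib$ and apply $\nabla^i$ to (13). By (5), for an operator of the form (9),

$$\mathcal Lu=O(n^{-3/2-i})+\sum_{j=2}^iO\big(n^{-1/2-j}d^{\,j-i-1}\omega\big)=O(n^{-1}d^{-i}\omega).\tag{14}$$

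In the region $K\sqrt n\le|\xi|\le\eta n$ consider

$$h=n|\xi|^{-i-2}+n^{1/4}|\xi|^{-i-3/4}\asymp d^{-i}\omega.$$

Its derivative in $n$ at fixed $\xi$ is at least $h/(4n)$. Therefore

$$\frac{\mathcal Lh}h\ge\frac1{4n}-C\Big(\frac1{\xi^2}+\frac1{\sqrt n\,|\xi|}+n^{-3/2}\Big)\ge\frac1{8n}$$

if $K$ and $n$ are large. We have $u=O(h)$ on the inner sides by Step 2, and on the outer sides by (12). The comparison principle proves the claim in this region. Step 2 and (12) prove it elsewhere.

*Step 4: $b\in\mathcal S_\pi((p_-,p_+))$.* We use induction on the number $\alpha$ of operators $D$, the case $\alpha=0$ being Step 3. By (13),

$$D^{\alpha+1}\nabla^\beta b=D^\alpha\nabla^{\beta+1}(\rho-gb).$$

The term with $\rho$, and the terms in which no difference falls on $b$, are $O(n^{-3/2-\alpha-\beta})$. By (7), all other terms are $O(n^{-1/2-\alpha}d^{-\beta-1}\omega)$. Both bounds are $O(n^{-1-\alpha}d^{-\beta}\omega)$.

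*Step 5: strict decrease.* Let $u=\nabla b$ and $\bar q(t)=q(t,\lfloor\pi t\rfloor)$. In the wedge, $\hat q-\bar q=O(t^{-3/2}d)$ and $\kappa=O(t^{-3/2})$. So Step 3 and the first equality in (14) give

$$u(t+1,l)=(1-\bar q(t))u(t,l)+\bar q(t)u(t,l-1)+O(t^{-2}).$$

Fix $K$, let $|l-\pi n|\le K\sqrt n$, and put $n'=\lfloor\epsilon n\rfloor$ with $0<\epsilon<1/2$. Let $S$ be a sum of independent Bernoulli variables with means $\bar q(t)$, $n'\le t<n$. The corresponding walk from $(n,l)$ leaves the wedge before reaching time $n'$ only with exponentially small probability. Hence

$$u(n,l)=\sum_{|l'-\pi n'|\le\eta n'}P(S=l-l')\,u(n',l')+O_\epsilon(1/n).$$

We have $ES=\pi(n-n')+O(\sqrt n)$, uniformly in $\epsilon$, and $\operatorname{Var}S\sim\pi(1-\pi)(n-n')$. The local limit theorem for Bernoulli sums with means bounded away from $0$ and $1$ (see Petrov, 1975, Ch. VII) states that the weights of $S$ differ from the normal density with the same mean and variance by $o(n^{-1/2})$, uniformly. Thus

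$$\sqrt n\,P(S=l-l')=\varphi(z)+o(1),\qquad z=(l'-\pi n')/\sqrt n .$$

Here $\varphi$ is a normal density whose mean is bounded and whose variance is bounded above and away from zero. So $\varphi(0)\ge c$ and $|\varphi(z)-\varphi(0)|\le C|z|^{1/2}$, with $c,C>0$ independent of $\epsilon$, $n$ and $l$.

By (12), $\sum u(n',l')\to-\Delta$. By Step 3, $\sum|u(n',l')|\le C$ and $\sum|z|^{1/2}|u(n',l')|\le C\epsilon^{1/4}$. Altogether,

$$\sqrt n\,u(n,l)\le-c\Delta+C\epsilon^{1/4}+o(1).$$

Choosing $\epsilon$ small completes the proof. □

The last property to be checked is the one that controls the maximum in (2).

**Lemma 3.12.** *$W$ satisfies (R4).*

*Proof.* Over $[0,\pi_1)$ the increment $W^+-W$ is negligible by Lemma 3.10. Over $(0,1]$ it equals $q\,(s(0,q)-b)$. This is positive over $(\pi_1,1]$ by strict concavity, for the following reasons.

- Around an old node $p$ we have $b=s(p,q)+o(1)$.
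- Around a new node $\pi\ne\pi_1$ we have $q\to\pi$ and, by (8) applied to $W$, $b\le s(p_-,\pi)+o(1)$ with $p_->0$.
- Over $(\pi_r,1]$ we have $q\to\pi_r$ and $b\to s(\pi_r,1)$.

It remains to treat the wedge around $\pi=\pi_1$. There $q-\pi$ is negligible. For $u=s(0,\pi)-b$, both $W^+-W-\pi u$ and $Du$ are therefore negligible.

Run the walk with Bernoulli($\pi$) steps from $(n,l)$ until it leaves the wedge or reaches time $n'=\lfloor n^{1/10}\rfloor$. A quantity that is negligible at times $t\geq n'$ is also negligible in $n$. At an exit to the left $u$ is negligible, at an exit to the right $u\ge\Delta/2$, and $u$ is bounded throughout.

Let $\zeta$ be the value of $\xi$ for the unstopped walk at time $n'$. By Hoeffding's inequality, the probability of an exit to the left followed by $\zeta>0$ is at most $e^{-2\eta^2n'}$. So, up to a negligible error,

$$u(n,l)\ge\tfrac\Delta2P(\zeta>n')-CP(|\zeta|\le n').$$

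If $|l-\pi n|>n^{3/5}$, the last probability is negligible.

Otherwise, note that consecutive binomial weights within $2n^{3/5}$ of the mean have ratio $1+O(n^{-2/5})$. All possible values of $\zeta$ in $[-n^{2/5},n^{2/5}]$ thus have comparable probabilities. Hence $P(|\zeta|\le n')\le Cn^{-3/10}P(\zeta>n')$, and the right-hand side is nonnegative for large $n$. □

Propositions 3.9 and 3.11 and Lemmas 3.10 and 3.12 together prove Theorem 3.6.

### 3.6 Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* By Theorem 3.6, $V_m$ is $\Pi_m$-regular. The convergence of the thresholds follows from (R1), since $\theta_m-\nabla V_m$ is negligible over $(0,1]$.

For $l\le p_1n/2$, (R3) gives $V_m(n,l)=ls_1+O(1)=nR_m(l/n)+O(1)$. For larger $l$, sum $\nabla V_m$ from level $\lfloor p_1n/2\rfloor$ on. By (8), (R3) and (4), the total deviation from the slopes of $R_m$ is $O(\sqrt n)=O(\sqrt l)$. Finitely many small $n$ are absorbed in the constant. Now take $n=k+1$. □

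*Proof of Theorem 3.2.* Put $A_m=\int_0^1(R-R_m)$. The upper bound on $A_m$ is the classical area argument for the chord rule, see Daskalakis et al. (2016).

Over each cell, the graph of $R$ lies in a triangle bounded by the chord and by supporting lines at its end points. For $m=0$ we take the triangle with vertices $(0,0)$, $(0,\mu)$, $(1,\mu)$. The tangent at the new node is parallel to the chord. If it lies at the fraction $t$ of the height, the two new triangles have together $t(1-t)\le1/4$ times the old area. Hence

$$A_m\le4^{-m}\mu/2\le4^{-m}\int_0^1R.\tag{15}$$

For the lower bound, fix a compact interval $J\subset(0,\bar p)$ of positive length, on which $R''\le-c_0<0$. The nodes cut $J$ into at most $2^m$ pieces, and a piece of length $h$ contributes at least $c_0h^3/12$ to $A_m$. By convexity,

$$A_m\ge c_0|J|^34^{-m}/12.\tag{16}$$

Next let $x>0$ and $e=R(x)-R_m(x)$. Since $R$ is nondecreasing and $R_m$ is concave,

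$$R(x')-R_m(x')\ge e-(x'-x)R(x)/x,\qquad x\le x'\le1.$$

The left side vanishes at $x'=1$, so integration gives $A_m\ge e^2x/(2R(x))$. With (15) and $\mu\le R(x)/x$ we obtain

$$R(x)-R_m(x)\le2^{-m}R(x)/x.\tag{17}$$

In particular $R_m\uparrow R$, and the convergence is uniform by Dini's theorem.

A strategy which exercises at time $i$ with probability $x_i$ earns at most $R(x_i)$ there in expectation. By concavity and monotonicity, with $n=k+1$ and $L\le n$,

$$V_m(n,L)\le EY_L^*(0)\le nR(L/n).$$

With Theorem 3.1 this recovers the known fact that $EY^*_L(0)/n-R(L/n)\to0$, uniformly in $L$. The limit in (i) is therefore $A_m/\int_0^1R$, and (15)–(17) give (i) and (ii).

For (iii) we may assume $L\le n$, since otherwise the loss is zero. Given $\epsilon>0$, choose $m_0$ with $R-R_{m_0}\le\epsilon$, and then $n_0$ with $C_{m_0}\le\epsilon\sqrt{n_0}$. Let $m\ge\max\{m_0,n_0\}$. For $n\ge n_0$ the loss is at most $2\epsilon n$ by Fact 1 of Section 2. For $n<n_0$ it vanishes by Fact 2. □

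## 4 A Periodic Cash-Flow

One might expect a deterministic cash-flow to be easier than a random one. With a single right, (1) indeed solves it in one step. With many rights this is far from true. The following example uses the convention of (1) that a tie leads to exercise.

**Theorem 4.1.** *Let $\delta=1$, let $T\ge2$ and $N\ge1$ be integers, and let $k+1=NT$. Put $Z(i)=1$ if $T$ divides $i$, and $Z(i)=0$ otherwise. Then, for $1\le L\le N$ and the canonical start,*

$$Y_L^{(m)}(0)=\min\Big\{L,\ m+\Big\lceil\frac{L-m}T\Big\rceil\Big\},\qquad Y_L^*(0)=L.$$

*In particular, the optimum is first reached after $L-1$ steps. For fixed $m$ and $L=N\to\infty$, the ratio $Y_L^{(m)}(0)/Y_L^*(0)$ tends to $1/T$.*

*Proof.* Call the dates with $Z(i)=1$ *peaks*, and let $N(i)$ be the number of peaks from time $i$ on. Let $u_m(l)=\min\{l,m+\lceil(l-m)/T\rceil\}$ for $l\geq0$. Let $\beta_m(l)$ be the least $l'\geq0$ with $u_m(l')=u_m(l)$. Then $l-\beta_m(l)\le T-1$ and $u_{m+1}(\beta_m(l))=u_m(l)$. For $l\ge1$ we also have

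$$u_{m+1}(l)=1+u_m(l-1),\qquad\beta_{m+1}(l)=1+\beta_m(l-1).$$

We prove two statements by joint induction on $m$.

- **(a$_m$)** The $m$th strategy exercises at every peak while rights remain. Moreover $Y_l^{(m)}(i)\le\min\{N(i),u_m(l)\}$, with equality at peaks.
- **(b$_m$)** Suppose the $(m+1)$th strategy starts with $l$ rights at a time $i$ which lies $j<T$ dates before a peak, and $u_m(l)\le N(i)$. Then it arrives at that peak with $\max\{l-j,\beta_m(l)\}$ rights.

Statement (a$_0$) is clear.

Assume (a$_m$) and, if $m\ge1$, also (b$_{m-1}$). To prove (b$_m$) we may take $j,l\ge1$. The right side of the criterion in (1) equals $u_m(l)$. The left side equals $u_m(l')$, where $l'$ is the number of rights with which the $m$th strategy, started at $i+1$ with $l-1$ rights, arrives at the peak.

We have $l'=\max\{l-j,0\}$ if $m=0$, and $l'=\max\{l-j,\beta_m(l)-1\}$ otherwise. In both cases the new strategy exercises if and only if $l-j\ge\beta_m(l)$. Applying this at each date up to the peak gives (b$_m$).

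Now let $i$ be a peak and $l\ge1$. By (a$_m$), the left side of the criterion is $Y_l^{(m)}(i)$, which is at least the right side. So the new strategy exercises. Fact 1 gives

$$Y_l^{(m+1)}(i)\ge1+Y^{(m)}_{l-1}(i+T)=\min\{N(i),u_{m+1}(l)\}.$$

The reverse inequality is trivial if $u_{m+1}(l)\ge N(i)$. Otherwise (b$_m$) shows that the next peak is reached with $\beta_m(l-1)$ rights. Backward induction over the peaks then yields

$$Y_l^{(m+1)}(i)\le1+u_{m+1}(\beta_m(l-1))=1+u_m(l-1)=u_{m+1}(l).$$

The bound between peaks follows because $u_{m+1}$ is nondecreasing. This proves (a$_{m+1}$), and the theorem is the case $i=0$. □

## References

Albright, C., Derman, C. (1972) Asymptotic Optimal Policies for the Stochastic Sequential Assignment Problem. *Management Science*, **19**, 46–51.

AmaniHamedani, A., Aouad, A., Işık, S., Kesselheim, T., Saberi, A. (2026) Bayesian Optimal Stopping: Invincible Prophets and Achievable Philosophers. arXiv:2611.26829.

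Arlotto, A., Gurvich, I. (2019) Uniformly Bounded Regret in the Multisecretary Problem. *Stochastic Systems*, **9**, 231–260.

Bender, C., Schoenmakers, J. (2006) An Iterative Method for Multiple Stopping: Convergence and Stability. *Adv. in Appl. Probab.*, **38**, 729–749.

Cetin, S., Chen, Y., Goldberg, D. A. (2025) Online Stochastic Packing and Combinatorial Allocation with General Correlations. arXiv:2508.13458.

Chen, Y., Goldberg, D. A. (2018) Beating the Curse of Dimensionality in Options Pricing and Optimal Stopping. arXiv:1807.02227.

Daskalakis, C., Diakonikolas, I., Yannakakis, M. (2016) How Good is the Chord Algorithm? *SIAM J. Comput.*, **45**, 811–858.

Derman, C., Lieberman, G. J., Ross, S. M. (1972) A Sequential Stochastic Assignment Problem. *Management Science*, **18**, 349–355.

Dubins, L. E. (1968) On a Theorem of Skorohod. *Ann. Math. Statist.*, **39**, 2094–2097.

Gomes, D. A., Guo, X., Kim, Y., Tran, H. V., Zhang, Y. P. (2026) Newton's Method and Policy Iterations for Viscous Hamilton–Jacobi Equations. arXiv:2611.15678.

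Kerimkulov, B., Šiška, D., Szpruch, Ł. (2020) Exponential Convergence and Stability of Howard's Policy Improvement Algorithm for Controlled Diffusions. *SIAM J. Control Optim.*, **58**, 1314–1340.

Kolodko, A., Schoenmakers, J. (2006) Iterative Construction of the Optimal Bermudan Stopping Time. *Finance Stoch.*, **10**, 27–49.

Mastin, A., Jaillet, P. (2015) Average-Case Performance of Rollout Algorithms for Knapsack Problems. *J. Optim. Theory Appl.*, **165**, 964–984.

Petrov, V. V. (1975) *Sums of Independent Random Variables*. Springer: Berlin.

Puterman, M. L., Brumelle, S. L. (1979) On the Convergence of Policy Iteration in Stationary Dynamic Programming. *Math. Oper. Res.*, **4**, 60–69.

Reisinger, C., Witte, J. H. (2012) On the Use of Policy Iteration as an Easy Way of Pricing American Options. *SIAM J. Financial Math.*, **3**, 459–478.

Rote, G. (1992) The Convergence Rate of the Sandwich Algorithm for Approximating Convex Functions. *Computing*, **48**, 337–361.

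Tang, W., Tran, H. V., Zhang, Y. P. (2023) Policy Iteration for the Deterministic Control Problems – a Viscosity Approach. arXiv:2301.00419.

Ye, Y. (2011) The Simplex and Policy-Iteration Methods are Strongly Polynomial for the Markov Decision Problem with a Fixed Discount Rate. *Math. Oper. Res.*, **36**, 593–603.
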